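# Missing Responses That Depend on Unreported History: Sharp Entropy Bounds for Long Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-turn evaluation of language models, users rate some answers and skip the rest. Doubly robust estimators of the average score assume that the decision to rate is independent of the current score given the recorded history. The user, however, also remembers the scores that were never reported. We determine what can be learned when independence holds only given this complete history.

For a finite rating scale and any observed-data law with cell probabilities bounded away from zero, we find the identified set for the average score of a cluster of $m$ turns, up to an error of order $(\log m/m)^{1/3}$. No stationarity, mixing or Markov condition is needed. The answer is an explicit interval with no sensitivity parameter. It contains the missing-at-random value in its interior and is strictly narrower than the worst-case bounds. In the homogeneous case it is described by one inequality: the Wyner common information between a score and its missingness indicator cannot exceed the entropy of what is missing.

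We then study the block-conditional missing at random model, in which the mean is point identified. We show that essentially the same interval is all that can be learned in this model, unless the number of clusters is exponential in $m$. Finally, we give cluster-robust confidence bounds that apply to clusters of any length.

## 1 Introduction

Human ratings of a conversational system are usually incomplete, and ratings from one user are dependent. Zeng et al. (2025), extending Park and Kang (2021), analyze the doubly robust estimator of the average score when clusters may be arbitrarily long. Their sequential model assumes that reporting at turn $t$ is independent of the score at turn $t$, given the messages so far and the earlier *reported* scores. They also assume that a summary of this history determines the nuisance functions.

The first assumption conditions on what the analyst knows, but the decision to report is made by the user. A user who silently disliked the last three answers may be more likely to rate the next one, and may also rate it more harshly. It is therefore natural to require independence only given *all* earlier scores, reported or not. This still forbids the current score from influencing its own missingness.

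The literature offers three ways to proceed. One can use the worst-case bounds of Manski (1989), which ignore the assumption altogether. One can posit a sensitivity parameter (Vansteelandt et al., 2007; Cinelli and Hazlett, 2020). Or one can add the restriction that reporting has no effect on later scores. This gives the block-conditional missing at random model of Zhou et al. (2010), which identifies the mean from conversations in which every earlier turn was rated. Such conversations are exponentially rare, and it is not clear how much the other conversations contribute.

In this work we determine what the assumption implies for long clusters.

1. **The identified set** (Theorem 1). For an arbitrary observed-data law with overlap, we give a formula for the identified set, with a uniform error that vanishes as the cluster grows. The formula is a convex program solved separately for each conversation.
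2. **The limits of point identification** (Theorem 2). In the block-conditional model, essentially every value in the same interval is compatible with an exponentially small perturbation of the observed law. With subexponentially many clusters, the local minimax risk is asymptotically half the length of the interval.
3. **Inference** (Theorem 3). A dual form of the program gives cluster-robust confidence bounds whose validity is affected by nuisance error only at second order.

These results separate two failures of the missing at random (MAR) assumption. An unmeasured user effect of bounded entropy causes bias $O(1/m)$ after adjustment for the history (Proposition 1). Memory of unreported scores can cause bias that does not vanish, because every skipped rating creates new hidden information.

The underlying balance between hidden information created and revealed is due to Gossner and Tomala (2006, 2007), who used it to study secret correlation in repeated games. Identification requires more than their theory provides, since a prescribed nonstationary law must be reproduced exactly. Appendix A gives a detailed comparison.

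Section 2 sets up the problem. Sections 3 and 4 treat identification and the block-conditional model, Section 5 treats inference, and Section 6 discusses limitations. Related work, examples and all proofs are in the Appendix.

## 2 Setup and Notation

There are $G$ independent clusters with fixed sizes $n_g$, and $n=\sum_g n_g$. At turn $t$ of cluster $g$ we have covariates $W_{gt}$, a score $Y_{gt}$ and a reporting indicator $R_{gt}$. The covariates take values in any standard Borel space, and $W_{g1}$ includes the cluster-level covariates. Scores lie in a finite set $\mathcal Y\subset[0,1]$ with at least two elements. The target is
$$\psi_n=\frac1n\sum_{g=1}^G\sum_{t=1}^{n_g}\mathbb E[Y_{gt}].$$

Until Section 5 we mostly consider one cluster of size $m\ge2$ and drop the index $g$. Let $O_t=Y_t$ if $R_t=1$, and $O_t=*$ otherwise. Put $\mathcal O=\mathcal Y\cup\{*\}$ and $s=|\mathcal O|$. With overbars denoting histories, the recorded and complete histories are
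$$H_t=(\overline W_t,\overline O_{t-1}),\qquad F_t=(H_t,\overline Y_{t-1}).$$
For a law $Q$ of the full data, let $Q^\circ$ be the law of the observed data $(\overline W_m,\overline O_m)$, and let $\theta(Q)=m^{-1}\sum_t\mathbb E_Q[Y_t]$.

**Assumption 1** (Independence given the complete history). For every $t$, $R_t\perp\!\!\!\perp Y_t\mid F_t$.

For an observed-data law $P$, let $p_t=P(O_t=\cdot\mid H_t)$. Let $\Delta_c$ be the set of laws on $\mathcal O$ whose probabilities are all at least $c$.

**Assumption 2** (Overlap). For some $c>0$, $p_t\in\Delta_c$ for every $t$.

The identified set is
$$\Theta(P)=\{\theta(Q):Q\text{ satisfies Assumption 1 and }Q^\circ=P\}.$$
If $F_t$ is replaced by $H_t$ in Assumption 1, the mean equals
$$\theta^{\rm MAR}(P)=\frac1m\sum_{t=1}^m\mathbb E_P\big[\mathbb E_P(Y_t\mid H_t,R_t=1)\big].\tag{1}$$
This is the quantity estimated by Zeng et al. (2025). One turn of memory is enough to move the mean away from it.

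**Example 1.** Let $\mathcal Y=\{0,1\}$, with no covariates and $m$ even. Write $(a,q)$ for the probabilities of $R_t=1$ and of $Y_t=1$ given $F_t$. Use $(1/2,1/2)$, except at an even turn that follows an unreported score. At such a turn use $(1/4,1)$ if that score was 1, and $(3/4,1/3)$ if it was 0. The $O_t$ are then exactly i.i.d., with the same law as if all $R_t$ and $Y_t$ were independent fair coins. Thus $\theta^{\rm MAR}=1/2$, while $\theta=13/24$.

We write $h$ for Shannon entropy in nats, $I$ for mutual information, KL for relative entropy and TV for total variation distance. The norm $\|\cdot\|$ is the $\ell_1$ norm, and $\langle r,f\rangle=\sum_o r(o)f(o)$. The Hausdorff distance between sets is $\operatorname{dist}_{\rm H}$. Constants $C$ depend only on $c$ and $\mathcal Y$. Finally,
$$r_m=(\log m/m)^{1/3},\qquad L=\lceil 2/c^2\rceil .$$

## 3 Identification under Dependence on Unreported History

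### 3.1 The Entropy Bounds

Let $\mathcal K$ be the set of product laws $k=\mathrm{Bernoulli}(a)\otimes q$ for a pair $(R,Y)$. Write $k^\circ$ for the law of $O$ under $k$, and $e(k)$ for the mean of $Y$. Every law $r$ on $\mathcal O$ has a *MAR completion* $k[r]\in\mathcal K$ with $k[r]^\circ=r$. It has $a=1-r(*)$ and $q(y)=r(y)/a$, with $q$ uniform if $a=0$.

Under Assumption 1 each turn is drawn from an element of $\mathcal K$, but the analyst does not know which. We therefore consider *mixtures*, meaning finitely supported probability measures $\nu$ on $\mathcal K$. Define
$$\nu^\circ=\int k^\circ\,d\nu,\qquad e(\nu)=\int e(k)\,d\nu,\qquad d(\nu)=\int h(k)\,d\nu-h(\nu^\circ).$$
If $Z$ denotes the atom drawn from $\nu$, the chain rule gives
$$d(\nu)=h(Y\mid Z,O)-I(Z;O)=h(Y\mid O)-I(Z;R,Y).\tag{2}$$
So $d(\nu)$ is the hidden information created at this turn, minus the hidden information revealed. We call it the *surplus*.

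For a price $\lambda\ge0$, let
$$\Phi(p,\lambda)=\max\{e(\nu)+\lambda d(\nu):\nu^\circ=p\}.\tag{3}$$
The upper entropy bound is
$$\Lambda^+(p_1,\dots,p_m)=\inf_{\lambda_1\ge\dots\ge\lambda_m\ge0}\ \frac1m\sum_{t=1}^m\Phi(p_t,\lambda_t),\qquad \theta^+(P)=\mathbb E_P[\Lambda^+].\tag{4}$$
The lower bounds $\Lambda^-$ and $\theta^-$ are one minus the upper bounds for the score $1-Y$. Since $\Phi$ is convex in $\lambda$, (4) is a convex isotonic regression problem.

**Theorem 1.** For every $m\ge2$ and every $P$ satisfying Assumption 2,
$$\operatorname{dist}_{\rm H}\big(\Theta(P),\,[\theta^-(P),\theta^+(P)]\big)\le Cr_m.$$

The prices in (4) decrease over time because surplus can be saved for later turns but cannot be borrowed from them. The infimum is inside the expectation, so the prices are chosen after the whole conversation has been seen. A sequential process can nevertheless attain this bound: a few unreported scores can fix a coarse description of the future in advance, without changing the observed law.

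Theorem 1 allows arbitrary dependence within the cluster. In particular, it applies when $p_t$ is a known function of a low-dimensional summary of $H_t$. Such a summary helps to estimate $\theta^{\rm MAR}$, but it does not narrow the interval.

Let $\theta^{\max}(P)$ be the worst-case bound obtained by setting every missing score to $\max\mathcal Y$. The common information of Wyner (1975a) is
$$C_{\rm W}(R;Y)=\min\{I(Z;R,Y):R\perp\!\!\!\perp Y\mid Z\},$$
where $Z$ may be taken to have finite range.

**Corollary 1.** Suppose Assumption 2 holds.

(a) There is $c_1>0$, depending only on $c$ and $\mathcal Y$, such that
$$\theta^{\rm MAR}+c_1\le\theta^+\le\theta^{\max}-c_1.$$
The symmetric statement holds for $\theta^-$.

(b) If $p_t=p$ for all $t$, then
$$[\theta^-,\theta^+]=\big\{\mathbb E[Y]:\ O\sim p,\ \ C_{\rm W}(R;Y)\le h(Y\mid O)\big\},\tag{5}$$
where the set ranges over joint laws of one pair $(R,Y)$.

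(c) If $(p_t)_{t\ge1}$ is stationary with invariant $\sigma$-field $\mathcal I$, then as $m\to\infty$,
$$\theta^+\to\mathbb E\Big[\min_{0\le\lambda\le L}\mathbb E\{\Phi(p_1,\lambda)\mid\mathcal I\}\Big].$$

The gain over the worst-case bounds can be large. For binary scores with reported mean $1/2$ and reporting rate $1/2$, the interval lies within $0.5\pm0.151$, compared with $0.5\pm0.25$. When a small fraction $\gamma$ of scores is missing, its length is of order $\gamma/\log(1/\gamma)$ instead of $\gamma$. Appendix B gives the calculations.

### 3.2 Unmeasured Cluster Effects

An unmeasured user characteristic $U$ behaves differently from unreported scores, because it supplies hidden information only once.

**Proposition 1.** Let $P$ satisfy Assumption 2, and let $Q$ be a joint law of $U$ and the full data.

(a) If $Q^\circ=P$ and $R_t\perp\!\!\!\perp Y_t\mid(H_t,U)$ for all $t$, then
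$$|\theta(Q)-\theta^{\rm MAR}(P)|\le\frac{I(U;\overline W_m,\overline O_m)}{c^2m}.$$

(b) If $U$ has countable range, $\mathrm{TV}(Q^\circ,P)\le\delta$, and $R_t\perp\!\!\!\perp Y_t\mid(F_t,U)$ for all $t$, then $\theta(Q)$ is within
$$C\{r_m+\delta+h(U)/m\}$$
of the interval $[\theta^-(P),\theta^+(P)]$.

Thus a latent user type of entropy $o(m)$ neither biases the MAR functional nor widens the entropy interval in the limit.

## 4 Long Clusters under Block-Conditional Missingness

We now impose enough restrictions to identify the mean. For $\epsilon>0$, let $\mathcal A_\epsilon$ be the class of full-data laws satisfying the following condition.

**Assumption 3** (Reporting has no downstream effect). The law of $W_t$ given the past depends only on $(\overline W_{t-1},\overline Y_{t-1})$. Given $F_t$, the pair $(R_t,Y_t)$ has a product law $\mathrm{Bernoulli}(a_t)\otimes q_t$ that depends only on $(\overline W_t,\overline Y_{t-1})$. Moreover, $a_t\ge\epsilon$.

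This is a submodel of the model of Zhou et al. (2010), so our lower bounds apply to their model as well. The function $a_t$ is identified on the event $R_1=\dots=R_{t-1}=1$, and
$$\mathbb E[Y_t]=\mathbb E\Big[Y_t\prod_{i\le t}\frac{R_i}{a_i}\Big].\tag{6}$$
The weights in (6) grow exponentially with $t$. The next theorem shows that no other use of the data avoids an exponential cost, and it finds what can be learned without paying that cost.

Call $P$ *exogenous* if $p_t$ is a function of $\overline W_t$ and the law of $W_t$ given the observed past depends only on $\overline W_{t-1}$. The covariate process is otherwise arbitrary. This includes the homogeneous sampling model of Zeng et al. (2025). Define
$$\Theta_\epsilon(P,\delta)=\{\theta(Q):Q\in\mathcal A_\epsilon,\ \mathrm{TV}(Q^\circ,P)\le\delta\}.$$

**Theorem 2.** Let $P$ be exogenous and satisfy Assumption 2. For $0<\epsilon\le c/2$ and $0<\delta<1$,
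$$\operatorname{dist}_{\rm H}\big(\Theta_\epsilon(P,\delta),\,[\theta^-(P),\theta^+(P)]\big)\le C\left(r_m+\epsilon+\delta+\sqrt{\frac{\log(1/\delta)}m}\right).$$
On the other hand, every element of $\Theta_\epsilon(P,\delta)$ is within $4m\epsilon^{-m}\delta$ of $\theta^{\rm MAR}(P)$.

For small fixed $\epsilon$, the set therefore remains close to the whole entropy interval when $\delta\to0$ subexponentially in $m$. It collapses to a point when $\delta$ decays at a large enough exponential rate.

**Corollary 2.** In the setting of Theorem 2, suppose we observe $G$ i.i.d. clusters of size $m$. Let
$$\mathcal Q=\Big\{Q\in\mathcal A_\epsilon:\mathrm{TV}(Q^\circ,P)\le\frac1{Gm}\Big\},\qquad \eta=C\left(r_m+\epsilon+\sqrt{\frac{\log G}m}\right).$$
Then
$$\left|\inf_{\hat\theta}\sup_{Q\in\mathcal Q}\mathbb E_Q|\hat\theta-\theta(Q)|-\frac{\theta^+(P)-\theta^-(P)}2\right|\le\eta.$$
Moreover, any confidence interval with coverage $1-\alpha$ over $\mathcal Q$ contains $[\theta^-+\eta,\theta^+-\eta]$ with probability at least $1-2\alpha-2/m$ under $P$.

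Suppose $m\to\infty$ and $\log G=o(m)$. If $\epsilon\to0$, however slowly, the corollary gives the exact asymptotic minimax risk. If $\epsilon$ is small but fixed, Corollary 1(a) shows that uniformly consistent estimation is impossible. Both conclusions hold even when the analyst is told $P$, so they are not caused by the difficulty of fitting a regression on a long history.

## 5 Cluster-Robust Inference

We return to independent clusters with possibly different sizes and laws. By duality (Lemma 1), for $p\in\Delta_c$ and $0\le\lambda\le L$ there is a bounded vector $f=f(p,\lambda)\in\mathbb R^{\mathcal O}$ such that
$$\langle p,f\rangle=\Phi(p,\lambda),\qquad \langle k^\circ,f\rangle\ge e(k)+\lambda\{h(k)+\langle k^\circ,\log p\rangle\}\quad\text{for all }k\in\mathcal K.\tag{7}$$
It is found by minimizing $\langle p,f\rangle$ subject to these inequalities, which is a semi-infinite linear program in $s$ variables.

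From an independent sample $D$, fit forecasts $\hat p_{gt}\in\Delta_c$ that are functions of $H_{gt}$, for example through an embedding of the conversation. Also fit prices $\hat\lambda_g\in[0,L]$ that are functions of $W_{g1}$. Put
$$T_g=\sum_{t=1}^{n_g}f(\hat p_{gt},\hat\lambda_g)(O_{gt}),\qquad \hat\psi^+=\frac1n\sum_gT_g,\qquad \hat\sigma^2=\frac1{n^2}\sum_g(T_g-n_g\hat\psi^+)^2.$$
All statements below are conditional on $D$. Define
$$\Omega_n=\frac1n\sum_g\operatorname{Var}(T_g),\qquad \kappa_n=\frac1n\sum_{g,t}\mathbb E\big[\mathrm{KL}(p_{gt}\,\|\,\hat p_{gt})\big].$$

**Theorem 3.** Suppose every cluster satisfies Assumption 1.

(a) For all cluster sizes and any choice of prices, $\mathbb E[\hat\psi^+]\ge\psi_n-L\kappa_n$.

(b) If $\max_gn_g^2/(n\Omega_n)\to0$ and $\kappa_n=o(\sqrt{\Omega_n/n})$, then for $0<\alpha<1/2$ and the standard normal quantile $z_{1-\alpha}$,
$$\liminf\ \mathbb P\big(\psi_n\le\hat\psi^++z_{1-\alpha}\hat\sigma\big)\ge1-\alpha.$$

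(c) If every cluster also satisfies Assumption 2, then with $b_n=\sqrt{\kappa_n}+(\sum_gn_g^2)^{1/2}/n$,
$$\hat\psi^+=\frac1n\sum_{g,t}\mathbb E[\Phi(p_{gt},\hat\lambda_g)]+O_{\mathbb P}(b_n),$$
$$\frac1n\sum_gn_g\Lambda^+(\hat p_{g1},\dots,\hat p_{gn_g})=\frac1n\sum_gn_g\theta^+(P_g)+O_{\mathbb P}(b_n).$$

Lower confidence bounds follow by applying the theorem to $1-Y$.

The remainder $\kappa_n$ is at most a constant times the mean squared error of the forecasts. It is of second order, although it is a square and not a product of two errors. A poor choice of prices costs width but does not affect validity.

Part (c) addresses sharpness. When $(p_{gt})$ is stationary and ergodic given the cluster-level covariates, the best price is a function of those covariates, and with that price $\hat\psi^+$ approaches the sharp endpoint in long clusters. The plug-in estimator in the second display recovers the endpoint without any stationarity.

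## 6 Discussion

When users remember unreported scores, a long conversation identifies the average score only up to an interval set by an entropy constraint. Restrictions that restore point identification need exponentially many conversations to improve appreciably on this interval. The interval is short when most turns are rated and approaches the worst case when few are. In the latter regime, the results argue for collecting some ratings by design.

Several questions remain open. We do not know whether the rate $r_m$ is optimal, and we have not tracked its constant. The exact minimax risk when $\log G$ is proportional to $m$ is unknown. The extremal processes use their memory in an intricate way, so shape restrictions such as monotonicity may give narrower bounds. Our analysis also treats conversation lengths as fixed, and we have not evaluated the method on data.

## References

Broska, D. and Howes, M. (2026). Cluster-robust prediction-powered inference. arXiv:2610.09601.

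Cinelli, C. and Hazlett, C. (2020). Making sense of sensitivity: Extending omitted variable bias. *Journal of the Royal Statistical Society Series B*, 82(1):39–67.

Cuff, P. (2013). Distributed channel synthesis. *IEEE Transactions on Information Theory*, 59(11):7071–7096.

Díaz, I. (2026). Longitudinal causal inference under informative missingness using the self-censoring model. arXiv:2610.09234.

Dorn, J., Guo, K., and Kallus, N. (2021). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. arXiv:2112.11449.

Gossner, O. and Tomala, T. (2006). Empirical distributions of beliefs under imperfect observation. *Mathematics of Operations Research*, 31(1):13–30.

Gossner, O. and Tomala, T. (2007). Secret correlation in repeated games with imperfect monitoring. *Mathematics of Operations Research*, 32(2):413–424.

Gossner, O. and Vieille, N. (2002). How to play with a biased coin? *Games and Economic Behavior*, 41(2):206–226.

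Guo, A. and Nabi, R. (2026). Weighting-based identification and estimation in graphical models of missing data. arXiv:2602.10969.

Han, T. S. and Hoshi, M. (1997). Interval algorithm for random number generation. *IEEE Transactions on Information Theory*, 43(2):599–611.

Hansen, B. E. and Lee, S. (2019). Asymptotic theory for clustered samples. *Journal of Econometrics*, 210(2):268–290.

Ji, W., Lei, L., and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Jiang, Z., Wei, L., and Kocaoglu, M. (2023). Approximate causal effect identification under weak confounding. arXiv:2306.13242.

Manski, C. F. (1989). Anatomy of the selection problem. *Journal of Human Resources*, 24(3):343–360.

Nabi, R., Bhattacharya, R., and Shpitser, I. (2020). Full law identification in graphical models of missing data: Completeness results. In *International Conference on Machine Learning*.

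Ozel, O., Tutuncuoglu, K., Yang, J., Ulukus, S., and Yener, A. (2011). Transmission with energy harvesting nodes in fading wireless channels: Optimal policies. *IEEE Journal on Selected Areas in Communications*, 29(8):1732–1743.

Park, C. and Kang, H. (2021). A more efficient, doubly robust, nonparametric estimator of treatment effects in multilevel studies. arXiv:2110.07740.

Robins, J. M. and Gill, R. D. (1997). Non-response models for the analysis of non-monotone ignorable missing data. *Statistics in Medicine*, 16:39–56.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16:285–319.

Valizadeh, M. and Gohari, A. (2017). Playing games with bounded entropy. arXiv:1702.05719.

Vansteelandt, S., Rotnitzky, A., and Robins, J. (2007). Estimation of regression models for the mean of repeated outcomes under nonignorable nonmonotone nonresponse. *Biometrika*, 94(4):841–860.

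Wyner, A. D. (1975a). The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2):163–179.

Wyner, A. D. (1975b). The wire-tap channel. *Bell System Technical Journal*, 54(8):1355–1387.

Zeng, Z., Arbour, D., Feller, A., Dasgupta, I., Sinha, A. R., and Kennedy, E. H. (2025). Handling missing responses under cluster dependence with applications to language model evaluation. arXiv:2510.20928.

Zhou, Y., Little, R. J. A., and Kalbfleisch, J. D. (2010). Block-conditional missing at random models for missing data. *Statistical Science*, 25(4):517–532.

## Appendix A. Related Work

Work on missing responses in clusters has mostly assumed ignorable missingness and studied the effect of dependence on the variance (Park and Kang, 2021; Zeng et al., 2025; Broska and Howes, 2026). Hansen and Lee (2019) provide general limit theory for unbounded clusters.

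Robins and Gill (1997) questioned the plausibility of ignorability for nonmonotone patterns. Identified alternatives include block-conditional models (Zhou et al., 2010) and graphical models (Nabi et al., 2020; Guo and Nabi, 2026). In a related model, Díaz (2026) notes that complete histories quickly become rare and imposes finite memory. Theorem 2 gives the limit of what any estimator can achieve in the block-conditional model without such a restriction. It differs from the curse of dimensionality of Robins and Ritov (1997), which disappears once the observed law is known accurately in total variation.

Jiang et al. (2023) bound causal effects in i.i.d. data given an assumed bound on the entropy of a confounder. Here the entropy constraint is a consequence of the sequential model.

The closest mathematical work is that of Gossner and Tomala (2006, 2007); see also Gossner and Vieille (2002) and Valizadeh and Gohari (2017). In their setting, teammates randomize independently given their past actions, while an opponent sees only signals. They characterize the attainable long-run distributions of the opponent's beliefs by a nonnegative entropy variation. With $R$ and $Y$ as the teammates, that variation is our surplus (2), and the constraint in (5) is an instance of their criterion. Their strategies are not required to generate a prescribed law of the signal sequence, and their stage game does not change over time.

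The new elements here are:

- the exact reproduction of an arbitrary observed law, including its covariates;
- the hindsight formula (4), with a uniform finite-$m$ error;
- a construction that never consults the reporting indicators and has exponentially small error in total variation;
- the resulting statistical upper and lower bounds.

Several tools are borrowed. The arc construction in Appendix E is a form of the interval method of Han and Hoshi (1997). Appendix G uses random coding and soft covering (Wyner, 1975a,b; Cuff, 2013). Monotone prices for a storable resource appear in energy-harvesting communication (Ozel et al., 2011). Confidence bounds that stay valid under misspecified dual variables appear in Dorn et al. (2021) and Ji et al. (2023).

## Appendix B. Illustrative Examples

Let $\mathcal Y=\{0,1\}$ and $p_t=p$, with reporting rate $\pi$ and reported mean $\mu$. We write $h(x)$ for the binary entropy and identify $q$ with $q(1)$.

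**Example 2** (A closed-form outer bound). For a mixture with mean $\theta$, the condition $d(\nu)\ge0$ is equivalent to
$$I(Z;R)+I(Z;Y)\le h(\theta)-\pi h(\mu).\tag{8}$$
By Pinsker's inequality, the left side is at least
$$2\operatorname{Var}(a)+2\operatorname{Var}(q)\ge4|\operatorname{Cov}(a,q)|=4\pi|\theta-\mu|.$$
For $\mu=1/2$ this gives the following bounds on $|\theta-1/2|$ over the interval (5).

| Reporting rate $\pi$ | Bound from (8) | Worst-case bound |
|---|---|---|
| 0.1 | 0.435 | 0.45 |
| 0.5 | 0.151 | 0.25 |
| 0.9 | 0.020 | 0.05 |

**Example 3** (Rare missingness). Fix $\mu\in(0,1)$, let $\gamma=1-\pi\to0$, and put $\tau=\log(1/\gamma)$. Then
$$\theta^+-\theta^-\sim\gamma\,h(\mu)/\tau .$$

For the upper bound, take a mixture with $d(\nu)\ge0$, and let $\nu_0$ be the law of the atom given $R=0$. Then
$$I(Z;R)\ge\gamma\,\mathrm{KL}(\nu_0\|\nu),\qquad \theta-\mu=\frac\gamma\pi\int(q-\theta)\,d\nu_0.$$
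The right side of (8) is $O(\gamma)$, so $\mathrm{KL}(\nu_0\|\nu)=O(1)$ and $\operatorname{Var}(q)=O(\gamma)$. The event $E=\{|q-\theta|>\tau^{-2}\}$ therefore has $\nu(E)=O(\gamma\tau^4)$. The Donsker–Varadhan inequality, applied to $(\tau-5\log\tau)1_E$, gives
$$\nu_0(E)\le\{\mathrm{KL}(\nu_0\|\nu)+o(1)\}/\tau .$$
It follows first that $\theta-\mu=o(\gamma)$, and then from (8) that $\mathrm{KL}(\nu_0\|\nu)\le h(\mu)+o(1)$. Hence
$$-\mu-o(1)\le\frac{\theta-\mu}{\gamma h(\mu)/\tau}\le1-\mu+o(1).$$

For the lower bound, fix $0<\beta<1$. Put mass $\omega=\beta\gamma h(\mu)/\tau$ on an atom with $a=0$ and $q\in\{0,1\}$. Put the remaining mass on the MAR completion of the rest of $p$. The surplus is at least $(\gamma-\omega)h(\mu)-h(\omega)$, which is eventually positive. The means for the two choices of $q$ differ by $\omega$. Now let $\beta\to1$.

## Appendix C. Preliminary Lemmas

By symmetry we give proofs for upper endpoints only. Bounds of order $r_m$ are trivial for bounded $m$, so we take $m$ large when convenient. All conditional laws are fixed versions that are defined everywhere.

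We use the martingale Bernstein inequality in the following form. If $\xi_t$ is adapted and $\mathbb E[e^{|\xi_t|/C}\mid\text{past}]\le C$, then for $1\le x\le m$,
$$\mathbb P\Big(\max_{t\le m}\Big|\sum_{i\le t}\{\xi_i-\mathbb E(\xi_i\mid\text{past})\}\Big|>C'\sqrt{mx}\Big)\le e^{-x}.\tag{9}$$
It applies to bounded variables. It also applies to $\log r(X)$ when $X$ has conditional law $r$ on a finite set $S$, because $\mathbb E[r(X)^{-1/2}]\le|S|^{1/2}$.

**Lemma 1** (One turn). Let $p\in\Delta_c$. All selections below can be made Borel in their inputs.

(a) The maximum in (3) is attained by a mixture $\nu(p,\lambda)$ with at most $s+1$ atoms. Its surplus is nondecreasing in $\lambda$ and is at least $c^2/2$ for $\lambda\ge L$. The infimum in (4) can be restricted to $\lambda_1\le L$, and $0\le\Lambda^+\le1$.

(b) Let $\nu^\circ=p$ and let $r$ be any law on $\mathcal O$. There is a mixture with observed law $r$ and at most one more atom than $\nu$, whose mean and surplus are at least those of $\nu$ minus $C\|r-p\|$.

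(c) Let $\nu^\circ=p$ and $0<\epsilon\le c/2$. There is a mixture with observed law $p$, at most one more atom than $\nu$, and $a\ge\epsilon$ at every atom, whose mean and surplus are at least those of $\nu$ minus $C\epsilon$.

(d) The function $\Phi$ is $C$-Lipschitz on $\Delta_c\times[0,L]$. On this set, (7) has a solution with $\|f\|\le C$.

*Proof.* (a) Apply Carathéodory's theorem to the points $(k^\circ,e(k)+\lambda h(k))$, which lie in an affine space of dimension $s$. This reduces (3) to mixtures with $s+1$ atoms. Compactness and the measurable selection theorem give a Borel maximizer.

The surplus of a maximizer is a subgradient of the convex function $\Phi(p,\cdot)$, so it is nondecreasing in $\lambda$. The point mass at $k[p]$ has surplus $p(*)h(q)\ge c^2$, because $h(q)\ge-\log\max_yq(y)\ge c$. Thus $\Phi(p,\lambda)\ge\lambda c^2$, and a maximizer has surplus at least $c^2-1/\lambda$. In particular $\Phi(p,\cdot)$ increases on $[L,\infty)$, so prices may be truncated at $L$. Finally, $\Phi\ge0$ and $\Phi(p,0)\le1$.

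(b) Suppose $r\ne p$, and put $\gamma=1-\min_or(o)/p(o)\le\|r-p\|/c$. Give weight $1-\gamma$ to $\nu$ and weight $\gamma$ to $k[\{r-(1-\gamma)p\}/\gamma]$. The integrals of $e$ and $h$ change by at most $C\gamma$. Also,
$$|h(r)-h(p)|\le|\langle r-p,\log p\rangle|+\mathrm{KL}(r\|p)\le C\|r-p\|.$$

(c) Replace each $a$ by $(1-\epsilon)a+\epsilon$, and call the result $\nu'$. By concavity, the entropy of each atom falls by at most $\epsilon\log2$. Each coordinate of $(\nu')^\circ$ is within $\epsilon$ of that of $p$. With $\gamma=2\epsilon/c$, the law $r=\{p-(1-\gamma)(\nu')^\circ\}/\gamma$ has all coordinates at least $c/2$. Give weight $1-\gamma$ to $\nu'$ and weight $\gamma$ to $k[r]$.

(d) The Lipschitz property follows from (b) and $|d|\le C$. The function
$$\Gamma(r)=\max\Big\{\int(e+\lambda h)\,d\nu:\nu^\circ=r\Big\}$$
is concave on the simplex, with values in $[0,C]$. Since $p$ is an interior point, there is $f_0$ with $\langle r,f_0\rangle\ge\Gamma(r)$ for all $r$, and with equality at $p$. Taking $r$ to be a vertex gives $f_0\ge0$, and then $f_0\le\Gamma(p)/c$. The vector $f=f_0+\lambda\log p$ satisfies (7). The solution sets are compact and have a closed graph, so a Borel selection exists. ∎

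The next lemma is the pathwise form of the entropy balance. It allows the covariates to depend on the hidden scores.

**Lemma 2** (Hidden information). Let $Q$ be a law of the full data and a countably valued variable $U$. Let $k_t$ be the law of $(R_t,Y_t)$ given $(F_t,U)$, and let $p_t^Q$ be the law of $O_t$ given $H_t$. Put
$$B_t=\sum_{i\le t}\log\frac{p_i^Q(O_i)}{k_i(R_i,Y_i)}.$$
Let $\rho_1$ be $Q(U=u\mid W_1)$ evaluated at $u=U$. There is a nonnegative supermartingale $M_t$ for the filtration $\sigma(F_t,U)$ such that $M_1=1$ and $e^{-B_t}\le M_t/\rho_1$.

*Proof.* Let $Z_t=(U,\overline Y_{t-1})$. Let $\rho_t$ be the conditional probability of the realized value of $Z_t$ given $H_t$. Let $\rho_t^+$ be that of the realized value of $Z_{t+1}$ given $(H_t,O_t)$. Bayes' rule gives
$$\rho_t^+=\rho_t\,k_t(R_t,Y_t)/p_t^Q(O_t).$$
On the event $\{Z_{t+1}=z\}$,
$$\mathbb E\Big[\frac{\rho_t^+}{\rho_{t+1}}\,\Big|\,H_t,O_t,Z_{t+1}\Big]=\mathbb E\Big[\frac{1\{Z_{t+1}=z\}}{Q(Z_{t+1}=z\mid H_{t+1})}\,\Big|\,H_t,O_t\Big]\le1.$$
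Hence $M_t=\prod_{i<t}\rho_i^+/\rho_{i+1}$ is a supermartingale. Finally,
$$e^{-B_t}=\prod_{i\le t}\frac{\rho_i^+}{\rho_i}=\frac{M_t\rho_t^+}{\rho_1}\le\frac{M_t}{\rho_1}.\qquad∎$$

The last lemma shows that a nearly optimal plan for a whole conversation has a short description.

**Lemma 3** (Plans). Let $1\le K,\ell\le m/2$ be integers. There exist:

- a set of $N\le(LK^2+1)^K$ labels;
- for each label $j$ and each $t>\ell$, a Borel map $p\mapsto\nu_t^j(p)$ into mixtures with observed law $p$ and at most $2s+2$ atoms;
- a Borel map $J$ from $\Delta_c^m$ to the labels.

They have the property that, for every $(p_1,\dots,p_m)$, the mixtures $\nu_t=\nu_t^J(p_t)$ satisfy
$$\min_{t>\ell}\sum_{i=\ell+1}^td(\nu_i)\ge-\frac{Cm}K,\qquad \sum_{t>\ell}e(\nu_t)\ge m\Lambda^+-C\Big(\ell+\frac mK\Big).\tag{10}$$

*Proof.* For $\lambda=(i+u)/K$, with $i$ an integer and $0\le u<1$, put
$$\bar\nu(p,\lambda)=(1-u)\,\nu(p,i/K)+u\,\nu(p,(i+1)/K).$$
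Both $e$ and $d$ are affine on mixtures with a given observed law. Therefore $d_t(\lambda)=d(\bar\nu(p_t,\lambda))$ is continuous and nondecreasing, and it is positive for $\lambda\ge L$. The function $e_t(\lambda)=e(\bar\nu(p_t,\lambda))$ is $K$-Lipschitz, and
$$e_t(\lambda)+\lambda d_t(\lambda)\ge\Phi(p_t,\lambda)-C/K.$$

Divide the turns after $\ell$ into $K$ consecutive blocks of length at most $2m/K$. Minimize
$$\sum_{t>\ell}\int_0^{\lambda_t}d_t(x)\,dx$$
over nonnegative, nonincreasing sequences that are constant on blocks. A minimizer exists and is bounded by $L$.

Raising the prices on an initial set of blocks is a feasible perturbation. Hence the partial sums of $d_t(\lambda_t)$ are nonnegative at the end of every block, which gives the first inequality in (10). Rescaling all prices up or down is also feasible, so $\sum_{t>\ell}\lambda_td_t(\lambda_t)=0$. Consequently,
$$\sum_{t>\ell}e_t(\lambda_t)\ge\sum_{t>\ell}\Phi(p_t,\lambda_t)-\frac{Cm}K\ge m\Lambda^+-C\Big(\ell+\frac mK\Big).$$
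For the last step, extend the sequence by $\lambda_t=L$ for $t\le\ell$.

Now round each price up to a multiple of $K^{-2}$. No surplus decreases, and each mean changes by at most $1/K$. Take the labels to be the vectors of rounded block prices, and let $J$ be the first label that satisfies (10). ∎

## Appendix D. Proof of Proposition 1

**Part (a).** Condition on $H_t$, and let $\pi$ and $\mu$ be the reporting rate and reported mean under $p_t$. Let $k=\mathrm{Bernoulli}(a)\otimes q$ be the law of $(R_t,Y_t)$ given $(H_t,U)$. Since $\mathbb E[a\{e(k)-\mu\}\mid H_t]=0$,
$$\mathbb E[Y_t\mid H_t]-\mu=\mathbb E\big[(1-a/\pi)\{e(k)-\mu\}\mid H_t\big].$$
We have $|\pi-a|\le\|k^\circ-p_t\|/2$, and
$$\pi|e(k)-\mu|\le|\pi-a|+|ae(k)-\pi\mu|\le\|k^\circ-p_t\|.$$
By Pinsker's inequality and $\pi\ge c$, the bias at turn $t$ is at most $I(U;O_t\mid H_t)/c^2$ in absolute value. Summing over $t$ and using the chain rule proves the claim.

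**Part (b).** Let $K=\lceil1/r_m\rceil$. Let $\mathcal L$ be the set of nonincreasing sequences of length $m$ with values in $\{0,1/K,\dots,L\}$. Then $|\mathcal L|\le(m+1)^{LK}$, so
$$\sqrt{m\log(m|\mathcal L|)}\le Cmr_m.$$

Use the notation of Lemma 2, and put $\Delta_t=\log\{p_t(O_t)/k_t(R_t,Y_t)\}$. For a fixed sequence in $\mathcal L$, write $f_t=f(p_t,\lambda_t)$. Since $k_t\in\mathcal K$, (7) gives
$$\mathbb E_Q[Y_t+\lambda_t\Delta_t-f_t(O_t)\mid F_t,U]\le0,\qquad \mathbb E_P[f_t(O_t)\mid H_t]=\Phi(p_t,\lambda_t).$$

By (9), a union bound and Ville's inequality, with $Q$-probability at least $1-2/m$,
$$\max_{\mathcal L}\sum_t\{Y_t+\lambda_t\Delta_t-f_t(O_t)\}\le Cmr_m,\qquad \max_tM_t\le m.$$
In the same way, with $P$-probability at least $1-2/m$,
$$\max_{\mathcal L}\sum_t\{f_t(O_t)-\Phi(p_t,\lambda_t)\}\le Cmr_m,\qquad \max_t\prod_{i\le t}\frac{p_i^Q(O_i)}{p_i(O_i)}\le m.$$
The second event depends only on the observed data, so its $Q$-probability is at least $1-2/m-\delta$.

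On the intersection of the two events, Lemma 2 gives $\sum_{i\le t}\Delta_i\ge-\log(m^2/\rho_1)$ for all $t$. Because the prices are nonincreasing, summation by parts gives $\sum_t\lambda_t\Delta_t\ge-L\log(m^2/\rho_1)$. Combine these bounds, minimize over $\mathcal L$, and use the Lipschitz property of $\Phi$. This yields
$$\frac1m\sum_tY_t\le\Lambda^+(p_1,\dots,p_m)+Cr_m+\frac Lm\log\frac1{\rho_1}$$
with $Q$-probability at least $1-4/m-\delta$. Take expectations, using $0\le Y_t\le1$, $0\le\Lambda^+\le1$, $\mathbb E_Q[\Lambda^+]\le\theta^+(P)+\delta$ and $\mathbb E_Q[\log(1/\rho_1)]\le h(U)$. ∎

## Appendix E. Proof of Theorem 1

Proposition 1(b), with $U$ constant and $\delta=0$, shows that $\Theta(P)$ lies within $Cr_m$ of the interval. For the converse we first build an auxiliary process that uses outside randomization. We then replace that randomization by the unreported scores.

### E.1 An Auxiliary Process

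Take $K$, $\ell$, $J$ and $\nu_t$ from Lemma 3. Under $P$, the label $J$ is a function of the observed data. Put $p_t^j=P(O_t=\cdot\mid H_t,J=j)$.

For $t>\ell$, let $\tilde\nu_t$ be a mixture that is determined by $(H_t,J)$, has observed law $p_t^J$, and has at most $2s+3$ atoms. Suppose its mean and surplus are at least those of $\nu_t$ minus $C\eta_t$. In this appendix we obtain $\tilde\nu_t$ from Lemma 1(b), with $\eta_t=\|p_t^J-p_t\|$. Appendix G makes a different choice.

The auxiliary process is generated as follows.

1. For $t\le\ell$, draw $W_t$ from its law under $P$ given the observed past. Draw $(R_t,Y_t)$ from $k_t=k[p_t]$.
2. Draw $J$ from $P(J=\cdot\mid H_\ell,O_\ell)$.
3. For $t>\ell$, draw $W_t$ from its law under $P$ given the observed past and $J$. Draw $k_t$ from $\tilde\nu_t$, and then draw $(R_t,Y_t)$ from $k_t$.

The label and the observed data have the same joint law as under $P$. In particular, (10) holds almost surely. For $t\ge\ell$, define
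$$A_t=\sum_{i\le\ell}\log\frac{p_i(O_i)}{k_i(R_i,Y_i)}+\sum_{\ell<i\le t}\log\frac{p_i^J(O_i)}{k_i(R_i,Y_i)}.$$
Given everything drawn up to and including $W_i$, the $i$th term has mean at least $c^2$ if $i\le\ell$, and mean $d(\tilde\nu_i)$ otherwise. By (9) and (10), for $1\le x\le m$, with probability at least $1-e^{-x}$,
$$\min_{t\ge\ell}A_t\ge c^2\ell-C\Big(\frac mK+\sum_{t>\ell}\eta_t+\sqrt{mx}\Big).\tag{11}$$
The mean score of the auxiliary process satisfies
$$\theta^{\rm aux}\ge\theta^+(P)-C\Big(\frac\ell m+\frac1K+\frac1m\sum_{t>\ell}\mathbb E[\eta_t]\Big).\tag{12}$$

### E.2 Choice of Parameters

We first show that conditioning on $J$ changes the forecasts very little. Let $D_t=\sum_o\{p_t(o)p_t^J(o)\}^{1/2}$.

For each fixed $j$, the product $\prod_{t>\ell}p_t^j(O_t)/p_t(O_t)$ has mean one under $P$. The same product with $j=J$ therefore has mean at most $N$. By successive conditioning on $(H_t,J)$, the product
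$$\prod_{t>\ell}\frac1{D_t}\Big\{\frac{p_t(O_t)}{p_t^J(O_t)}\Big\}^{1/2}$$
has mean one. Two applications of Markov's inequality give $\prod_{t>\ell}D_t^{-1}\le m\sqrt{Nm}$ with probability at least $1-2/m$. Since $\eta_t^2\le8(1-D_t)\le8\log(1/D_t)$, on this event
$$\sum_{t>\ell}\eta_t\le C\sqrt{m\log(Nm)}.$$

Take $K=\lceil1/r_m\rceil$ and $b=\log(Nm^2)$. Then $b\le Cmr_m^2$, and the last display is at most $Cmr_m$, whatever the value of $\ell$. Take $\ell=\lceil C_1mr_m\rceil$ with $C_1$ large. Using $x=\log m$ in (11) and $\eta_t\le2$ in (12), we obtain
$$\mathbb P\Big(\min_{t\ge\ell}A_t<2b\Big)\le\frac3m,\qquad \theta^{\rm aux}\ge\theta^+(P)-Cr_m.\tag{13}$$

### E.3 Exact Realization

We use the following *arc construction*. Its inputs are two finite probability vectors $(w_z)$ and $(\alpha_i)_{i\le M}$, and a shift $v\in[0,1)$. Partition a circle of circumference one into consecutive half-open arcs $I_z$ of lengths $w_z$. Partition it again into consecutive half-open arcs $I_i'$ of lengths $\alpha_i$, rotated by $v$. For $w_z>0$, put $\beta_{zi}=|I_z\cap I_i'|/w_z$. Then, for every $v$,
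$$\sum_zw_z\beta_{zi}=\alpha_i.\tag{14}$$
Let $i(z)$ be the index of the arc $I'_i$ that contains the starting point of $I_z$. Call $z$ *cut* if $I_z\not\subset I'_{i(z)}$. If $v$ is uniform, then $i(z)$ has law $\alpha$, and $z$ is cut with probability at most $Mw_z$.

Fix shifts $v=(v_\ell,\dots,v_m)$. We define a full-data law $Q_v$ whose first $\ell$ turns are those of the auxiliary process. After turn $\ell$, apply the arc construction with shift $v_\ell$ to
$$w_z=\mathbb P(\overline Y_\ell=z\mid H_\ell,O_\ell),\qquad \alpha_j=P(J=j\mid H_\ell,O_\ell).$$
Write $P_j$ for the law under $P$ of the remaining observed data, given $(H_\ell,O_\ell)$ and $J=j$.

If the realized string $z$ is cut, generate the remaining observed data sequentially from $\sum_j\beta_{zj}P_j$. At each turn, use the MAR completion of the conditional law of $O_t$.

If $z$ is not cut, assign the conversation to *class* $j=i(z)$. At each turn $t>\ell$, proceed as follows.

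1. Draw $W_t$ from its conditional law under $P_j$ given the observed past.
2. Let $w_z$ now denote the probability that $\overline Y_{t-1}=z$ given $H_t$ and class $j$, under the law constructed so far. Apply the arc construction, with shift $v_t$, to these weights and the weights of $\tilde\nu_t$ for $J=j$.
3. Let $k^{(i)}$ be the atoms of $\tilde\nu_t$. If the realized string $z$ is not cut, draw $(R_t,Y_t)$ from $k^{(i(z))}$. If it is cut, draw $(R_t,Y_t)$ from $k[\sum_i\beta_{zi}(k^{(i)})^\circ]$.

At every turn, the law of $(R_t,Y_t)$ is a product law determined by $F_t$. So $Q_v$ satisfies Assumption 1.

By (14), the law of $O_t$ given $H_t$ and class $j$ is exactly $p_t^j$. The observed future in class $j$ therefore has law $P_j$. Applying (14) again, now to the split at turn $\ell$, shows that the observed future has overall law $\sum_j\alpha_jP_j$. Thus
$$Q_v^\circ=P\quad\text{for every }v.$$

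Now let the shifts be independent and uniform. Each shift is independent of everything drawn before it is used, so each index $i(z)$ has the conditional law required by the auxiliary process. We can therefore couple the two processes so that they agree until the realized string is first cut.

At turn $\ell$, the realized string has weight $e^{-A_\ell}$. Let $\omega_j$ be the total weight of class $j$ at that turn. Given the class and the observed past, $W_t$ is independent of the hidden string. By Bayes' rule, if no cut has occurred, the realized string has weight $e^{-A_{t-1}}/\omega_J$ at turn $t>\ell$. The probability of entering a class with $\omega_j<e^{-b}$ is at most $Ne^{-b}$. Hence
$$\mathbb P(\text{some cut occurs})\le\mathbb P\Big(\min_{t\ge\ell}A_t<2b\Big)+Ne^{-2b}+Ne^{-b}+m(2s+3)e^{-b}\le\frac Cm .$$
By (13), the average of $\theta(Q_v)$ over $v$ is at least $\theta^+(P)-Cr_m$. Some fixed $v$ therefore attains this bound.

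### E.4 Intermediate Values

Let $Q$ be the law just constructed. For $0\le T\le m$, let $Q^T$ follow $Q$ through turn $T$. After turn $T$, let it draw covariates from $P$ given the observed past, and draw $(R_t,Y_t)$ from $k[p_t]$.

Each $Q^T$ satisfies Assumption 1 and has observed law $P$. The mean of $Y_t$ is $\mathbb E_Q[Y_t]$ for $t\le T$, and is $\mathbb E_P[e(k[p_t])]$ for $t>T$. So $\theta(Q^T)$ moves from $\theta^{\rm MAR}$ to $\theta(Q)$ in steps of size at most $1/m$. Together with the same argument for the lower endpoint, this shows that every point of $[\theta^-,\theta^+]$ is within $Cr_m$ of $\Theta(P)$. ∎

## Appendix F. Proof of Corollary 1

**Part (a).** Let $y^*=\max\mathcal Y$ and $y_*=\min\mathcal Y$. Let $\nu'$ put mass $c$ on the atom with $a=0$ and $Y=y^*$, and the remaining mass on the MAR completion of the rest of $p$. Then
$$e(\nu')\ge e(k[p])+c^2(y^*-y_*),\qquad d(\nu')\ge-\log s.$$
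Give weight $c^2/(c^2+\log s)$ to $\nu'$ and the remaining weight to $k[p]$. This mixture has nonnegative surplus. Hence $\Phi(p,\lambda)\ge e(k[p])+c_1$ for every $\lambda$, which proves the first inequality.

For the second inequality, let $\bar e(p)=\sum_yyp(y)+y^*p(*)$, so that $e(\nu)\le\bar e(\nu^\circ)$. Suppose equality holds and $\nu^\circ\in\Delta_c$. Then $Y=y^*$ whenever $R=0$. So $h(Y\mid O)=0$ and $I(Z;R,Y)\ge I(R;Y)>0$, and (2) gives $d(\nu)<0$.

The mixtures with at most $s+1$ atoms and observed law in $\Delta_c$ form a compact set. So there is $\zeta>0$ such that, on this set, $e(\nu)\ge\bar e(\nu^\circ)-\zeta$ implies $d(\nu)\le-\zeta$. Therefore
$$\Phi(p,\lambda)\le\bar e(p)+\max\{-\lambda\zeta,\ C\lambda-\zeta\}.$$
A small constant price in (4) proves the claim.

**Part (b).** When $p_t=p$, we have $\Lambda^+=\min_\lambda\Phi(p,\lambda)$. The set $\{(e(\nu),d(\nu)):\nu^\circ=p\}$ is compact and convex, and it contains a point with $d>0$. Lagrange duality gives
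$$\Lambda^+=\max\{e(\nu):\nu^\circ=p,\ d(\nu)\ge0\}.$$
The same holds for the lower endpoint, and the feasible means form an interval. By (2), a law of $(R,Y)$ arises from a mixture with $d\ge0$ exactly when $C_{\rm W}(R;Y)\le h(Y\mid O)$.

**Part (c).** Restrict the prices to $\{0,1/K,\dots,L\}$, which changes $\Lambda^+$ by at most $C/K$. For each such price, the ergodic theorem gives
$$\max_{t\le m}\Big|\sum_{i\le t}\big[\Phi(p_i,\lambda)-\mathbb E\{\Phi(p_1,\lambda)\mid\mathcal I\}\big]\Big|=o(m)\quad\text{almost surely}.$$
A monotone sequence of these prices is constant on each of at most $LK+1$ intervals. The restricted minimum therefore converges to the minimum of $\mathbb E\{\Phi(p_1,\lambda)\mid\mathcal I\}$ over the grid. Let $K\to\infty$ and use dominated convergence. ∎

## Appendix G. Proof of Theorem 2

Every law in $\mathcal A_\epsilon$ satisfies Assumption 1, so Proposition 1(b) gives the outer bound.

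For the inner bound, put $u=\sqrt{\log(m/\delta)/m}$. The law that uses $k[p_t]$ at every turn, with covariates drawn as under $P$, belongs to $\mathcal A_\epsilon$ and has observed law $P$. Thus $\Theta_\epsilon(P,\delta)$ is nonempty, and we may assume that $u+\epsilon$ is below a small constant.

### G.1 Construction

Since $P$ is exogenous, the label $J$ is a function of $\overline W_m$, and the $O_t$ are independent given $\overline W_m$. This has three consequences:

- $p_t^J=p_t$;
- the label probabilities $\alpha_j=P(J=j\mid H_\ell,O_\ell)$ depend only on $\overline W_\ell$;
- the law of $W_t$ given the observed past and $J$ depends only on $(\overline W_{t-1},J)$.

Define the auxiliary process of Appendix E.1 using the mixtures $\tilde\nu_t$ of Lemma 1(c), so that $\eta_t=\epsilon$. Take
$$K=\lceil1/u\rceil,\qquad x=\log(8m^2/\delta),\qquad b=2\log(8sNm^2/\delta).$$
Then $b\le Cmu$. With $\ell=\lceil C_1m(u+\epsilon)\rceil$ and $C_1$ large, (11) and (12) give
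$$\mathbb P\Big(\min_{t\ge\ell}A_t<2b\Big)\le e^{-x},\qquad \theta^{\rm aux}\ge\theta^+(P)-C(u+\epsilon).\tag{15}$$

Let $V$ be a table of independent uniform variables. It has an entry $V_z^0$ for each $z\in\mathcal Y^\ell$, and an entry $V_z$ for each $z\in\mathcal Y^{t-1}$ with $\ell<t\le m$. Define $Q_V$ by running the auxiliary process with two changes. The label is drawn by applying the quantile transform of $\alpha$ to $V^0_{\overline Y_\ell}$. The atom $k_t$ is drawn by applying the quantile transform of the weights of $\tilde\nu_t$ to $V_{\overline Y_{t-1}}$.

For fixed $V$, no step consults a reporting indicator, so $Q_V\in\mathcal A_\epsilon$. Each step uses a separate part of the table, so the average of $Q_V$ over $V$ is the auxiliary process.

### G.2 Distance from the Observed Law

Number the label draw as step $\ell$, and the draw of $k_t$ as step $t$. Let $\Pi_t$ be the joint law of $J$ and the observed data when steps up to $t$ use the table and later steps use fresh randomness. The observed marginal of $\Pi_{\ell-1}$ is $P$, and that of $\Pi_m$ is $Q_V^\circ$.

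Fix $t>\ell$ and compare the processes that define $\Pi_{t-1}$ and $\Pi_t$. In both, the triple $(J,H_t,\overline Y_{t-1})$ has density
$$w(z)=\frac{1\{z\text{ selects the label }J\}}{\alpha_J}\prod_{i<t}\frac{k_i(R_i,z_i)}{p_i(O_i)}$$
with respect to the product of the $P$-law of $(J,H_t)$ and counting measure. Here the $k_i$ are the laws selected along $z$, and $w(z)=0$ if $z$ contradicts a reported score. In particular, $\mathbb E_P\sum_zw(z)=1$, and the realized string has weight $e^{-A_{t-1}}/\alpha_J$.

Given $(J,H_t,O_t)$, the two observed processes continue in the same way. Let $k_z$ be the atom selected by $V_z$. Then
$$\mathrm{TV}(\Pi_t,\Pi_{t-1})=\frac12\,\mathbb E_P\Big\|\sum_zw(z)(k_z^\circ-p_t)\Big\|.$$
For fixed $(J,H_t)$, the vectors $k_z^\circ-p_t$ are independent and centered as functions of the table. They are also independent of $w$, which involves only earlier parts of the table.

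We split the sum according to the size of $w(z)$. By a second-moment bound in each coordinate, the terms with $w(z)\le e^{-b}$ contribute at most $se^{-b/2}$ to $\mathbb E_V[\mathrm{TV}(\Pi_t,\Pi_{t-1})]$. The remaining terms contribute at most
$$\mathbb E_V\mathbb E_P\sum_zw(z)1\{w(z)>e^{-b}\}=\mathbb P\big(e^{-A_{t-1}}/\alpha_J>e^{-b}\big)\le e^{-x}+Ne^{-b}.$$
The probability here refers to the auxiliary process. The inequality uses (15) and $\mathbb P(\alpha_J<e^{-b})\le Ne^{-b}$.

The same argument applies to the label step. There, $w$ is the conditional law of $\overline Y_\ell$ given $(H_\ell,O_\ell)$, and the realized weight is $e^{-A_\ell}$. The centered vectors are the indicators of the selected labels minus $\alpha$, and they have $N$ coordinates.

Summing over all steps gives
$$\mathbb E_V[\mathrm{TV}(Q_V^\circ,P)]\le(N+ms)e^{-b/2}+(m+1)(e^{-x}+Ne^{-b})\le\frac\delta m.$$
So the distance exceeds $\delta$ for a set of tables of probability at most $1/m$. Since $\mathbb E_V[\theta(Q_V)]=\theta^{\rm aux}$, some table satisfies
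$$\mathrm{TV}(Q_V^\circ,P)\le\delta,\qquad \theta(Q_V)\ge\theta^+(P)-C(u+\epsilon).$$

Apply the truncation of Appendix E.4 to this law. Each truncated law lies in $\mathcal A_\epsilon$, and its observed law is within $\delta$ of $P$. Consecutive means differ by at most $1/m+2\delta$. Since $u\le Cr_m+\sqrt{\log(1/\delta)/m}$, this proves the bound on the Hausdorff distance.

### G.3 Identification at the Exponential Scale

Let $Q,Q'\in\mathcal A_\epsilon$ have observed laws within $\delta$ of each other. Order the observed coordinates as $W_t$, $R_t$, $O_t$ for $t=1,\dots,m$. For any coordinate, the triangle inequality shows that the distance between its two conditional laws given the past has $Q$-expectation at most $2\delta$.

The law of $(\overline W_m,\overline Y_m)$ is built from $2m$ conditional kernels. Each coincides with an observed kernel on the event that all reporting indicators so far equal one. Given the arguments of the kernel, this event has probability at least $\epsilon^m$. The expected distance between corresponding kernels is therefore at most $2\epsilon^{-m}\delta$. Summing over the kernels gives
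$$|\theta(Q)-\theta(Q')|\le4m\epsilon^{-m}\delta.$$
Take $Q'$ to be the MAR law with observed law $P$. ∎

## Appendix H. Proof of Corollary 2

Apply Theorem 2 with $\delta=1/(Gm)$. The constant estimator $(\theta^-+\theta^+)/2$ gives the upper bound on the risk.

The theorem also provides $Q_-,Q_+\in\mathcal Q$ whose means are within $\eta$ of the two endpoints. Under either law, the sample of $G$ clusters is within $1/m$ of $P^G$ in total variation. For any estimator with values in $[0,1]$,
$$\mathbb E_{Q_-}|\hat\theta-\theta(Q_-)|+\mathbb E_{Q_+}|\hat\theta-\theta(Q_+)|\ge|\theta(Q_+)-\theta(Q_-)|-2/m.$$
This proves the lower bound, after enlarging $C$.

A confidence interval with coverage $1-\alpha$ over $\mathcal Q$ contains each of $\theta(Q_-)$ and $\theta(Q_+)$ with $P^G$-probability at least $1-\alpha-1/m$. A union bound finishes the proof. ∎

## Appendix I. Proof of Theorem 3

**Part (a).** Fix a cluster of size $m$ and drop its index. Apply (7) with $p=\hat p_t$ and $k=k_t$, conditionally on $F_t$, and sum over $t$. In the notation of Lemma 2 with $U$ constant,
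$$\mathbb E[T]\ge\sum_t\mathbb E[Y_t]+\mathbb E[\hat\lambda B_m]-\sum_t\mathbb E[\hat\lambda\,\mathrm{KL}(p_t\|\hat p_t)].$$
Lemma 2 gives $\mathbb E[e^{-B_m}\mid W_1]\le1$, so $\mathbb E[B_m\mid W_1]\ge0$ by Jensen's inequality. Since $\hat\lambda$ is a nonnegative function of $W_1$, the middle term is nonnegative. Now use $\hat\lambda\le L$ and sum over clusters.

**Part (b).** Put $\sigma^2=\Omega_n/n$ and $\bar\psi=\mathbb E[\hat\psi^+]$. The $T_g$ are independent, and $|T_g|\le Cn_g=o(n\sigma)$ uniformly in $g$. Lindeberg's theorem gives $(\hat\psi^+-\bar\psi)/\sigma\to N(0,1)$ in distribution.

Let $S=\sum_g(T_g-n_g\bar\psi)^2$. Then
$$\mathbb E[S]\ge n^2\sigma^2,\qquad \operatorname{Var}(S)\le C\max_gn_g^2\ \mathbb E[S],$$
so $S/\mathbb E[S]\to1$ in probability. Since $\sigma\le C$, we have $\max_gn_g/n\to0$. Therefore
$$|n\hat\sigma-\sqrt S|\le|\hat\psi^+-\bar\psi|\Big(\sum_gn_g^2\Big)^{1/2}=o_{\mathbb P}(n\sigma).$$
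Thus $\hat\sigma\ge\sigma\{1-o_{\mathbb P}(1)\}$. By part (a), $\psi_n\le\bar\psi+o(\sigma)$, and the coverage statement follows.

**Part (c).** By (7) and Lemma 1(d),
$$\big|\langle p_{gt},f(\hat p_{gt},\hat\lambda_g)\rangle-\Phi(p_{gt},\hat\lambda_g)\big|\le C\|p_{gt}-\hat p_{gt}\|.$$
Likewise, replacing the $p_{gt}$ by the $\hat p_{gt}$ changes $n_g\Lambda^+$ by at most $C\sum_t\|p_{gt}-\hat p_{gt}\|$. The inequalities of Pinsker and Jensen then bound both biases by $C\sqrt{\kappa_n}$. Each estimator is a sum of independent cluster terms of size at most $Cn_g/n$, so its variance is at most $C\sum_gn_g^2/n^2$. ∎
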